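# Private Subset Selection under Weak Submodularity: Tight Query–Error Tradeoffs and a Computational Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting $k$ out of $n$ items to maximize a utility computed from sensitive data is a basic task in private machine learning. For a utility of sensitivity $\Delta$, the exponential mechanism is $\varepsilon$-differentially private and has additive error $O(k\Delta\log n/\varepsilon)$, but it evaluates every $k$-subset. Private greedy is efficient, but its error bound is $k$ times larger. We prove that this loss is unavoidable for weakly submodular utilities in the value-oracle model. For every fixed submodularity ratio $\gamma<1$, every constant approximation ratio up to $1-e^{-\gamma}$, and $n$ at least a fixed power of $k$, the optimal error with $n^s$ queries is $\Theta(k^2\Delta\log n/(s\varepsilon))$ for $2\le s\le k$. When $k$ is instead a small constant fraction of $n$, we give a polynomial-time algorithm, `PrivHedge`, with error $\widetilde O(k^{3/2}\Delta/\varepsilon)$, and prove that this is optimal up to logarithms. We also determine both rates, up to logarithms, under concentrated privacy. Finally, we show that polynomially many queries cannot match the exponential mechanism even for submodular utilities.

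## 1 Introduction

Feature selection, experimental design and data summarization all ask for a small subset with high utility. The utility is often not submodular, but it is *weakly submodular* [5, 7, 20], and greedy then attains the optimal ratio $1-e^{-\gamma}$ [5, 15]. When the utility is computed from personal records, the selected subset should also be differentially private.

There are two standard ways to achieve this. The *exponential mechanism* [17] samples a whole subset at once. Its error is $O(k\Delta\log n/\varepsilon)$, and it needs about $n^k$ evaluations. *Private greedy* [13, 18] samples one element at a time. It needs $nk$ evaluations, and its error bound scales as $k^2$ under pure privacy and as $k^{3/2}$ under concentrated or approximate privacy. Three issues remain.

❶ **A Polynomial Gap.** The known lower bounds [3, 13] are linear in $k$ up to logarithms. Zadicario and Milo [22] recently pointed out the resulting gap for submodular utilities of bounded sensitivity. The same gap is present for weakly submodular utilities.

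❷ **Lower Bounds That Ignore Computation.** These lower bounds also apply to the exponential mechanism, so no refinement of them can exceed its error.

❸ **Reliance on Decomposability.** The efficient algorithms of [4, 12, 13] have nearly linear error, but they need every individual to contribute a bounded submodular summand. This is restrictive. For example, when training examples are selected against a private validation set, the loss reduction of one validation record need not even be monotone.

These issues lead to the following question.

> **What is the smallest additive error that an efficient private algorithm can achieve for weakly submodular maximization?**

We answer this question in the value-oracle model, under both pure privacy (DP) and concentrated privacy (CDP), for small subsets and for subsets of constant density. Our contributions are as follows.

- **Small subsets.** For every $\gamma<1$, private greedy has optimal error under DP, even among algorithms with an arbitrarily small constant approximation ratio. We obtain the whole tradeoff between queries and error. In particular, matching the exponential mechanism takes $n^{\Omega(k)}$ queries.
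- **Subsets of constant density.** We design `PrivHedge`, which improves on the bounds of private greedy by a factor $\widetilde\Omega(\sqrt k)$ and loses an arbitrarily small constant in the ratio. We prove lower bounds that match up to logarithms.
- **Submodular utilities.** We prove a lower bound that exceeds the error of the exponential mechanism by a factor $\log(n/k)$.

| Utility and regime | Privacy | Private greedy | This paper |
|---|---|---|---|
| $\gamma<1$, $n\ge k^C$ | DP | $O(k^2\log n)$ | $\Theta(k^2\log n)$ |
| $\gamma<1$, $n\ge k^C$ | CDP | $O(k^{3/2}\log n)$ | $\Omega(k^{3/2}\sqrt{\log n})$ |
| $\gamma<1$, $n=Ck$ | DP | $O(k^2\log n)$ | $\widetilde\Theta(k^{3/2})$ |
| $\gamma<1$, $n=Ck$ | CDP | $O(k^{3/2}\log n)$ | $\widetilde\Theta(k)$ |
| Submodular, $Ck\le n\le\mathrm{poly}(k)$ | DP | $O(k^2\log n)$ | $\Omega(k\log^2(n/k))$ |

*Table 1: Additive error with polynomially many queries, in units of $\Delta/\varepsilon$. Here $C$ is a sufficiently large constant.*

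## 2 Private Subset Selection: From Exhaustive Search to Few Queries

We first fix the function classes and privacy notions. We then define the query model and give the baseline algorithm.

### 2.1 Background: Weak Submodularity and Privacy

Let $U$ be a public ground set of size $n\ge2$, and let $1\le k\le n$. All utilities $f:2^U\to\mathbb R_{\ge0}$ are monotone. We write $f(B\mid A)=f(A\cup B)-f(A)$ and $\mathrm{OPT}=\max_{|S|\le k}f(S)$. For a vector $u$, we write $u(A)=\sum_{e\in A}u_e$. Logarithms are natural, and $0<\varepsilon\le1$.

**Definition 1 (Weak Submodularity).** A utility $f$ is *$\gamma$-weakly submodular* if, for all $A,B\subseteq U$,
$$\sum_{e\in B}f(e\mid A)\ge\gamma f(B\mid A).$$
It is *$\gamma$-weakly DR* (diminishing returns) if $f(e\mid A)\ge\gamma f(e\mid B)$ whenever $A\subseteq B$ and $e\notin B$.

By telescoping, the second property implies the first. For $\gamma=1$, both are submodularity.

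Two datasets are neighbors if they differ in one record. A mechanism is *$\varepsilon$-DP* if the probability of each event changes by at most a factor $e^\varepsilon$ between neighbors. It is *$\varepsilon$-CDP* if its output laws on neighbors have Rényi divergence $\mathrm D_\alpha\le\alpha\varepsilon^2/2$ for all $\alpha>1$. This is $\frac12\varepsilon^2$-zCDP in the terminology of [1]. We use four standard facts [1, 6, 17].

- **(F1)** $\varepsilon$-DP implies $\varepsilon$-CDP. Under adaptive composition, DP parameters add and squared CDP parameters add. Both notions are preserved by post-processing and by data-independent mixtures.
- **(F2)** Adding independent Laplace noise of scale $\lambda$ to a vector of $\ell_1$-sensitivity $\Delta_1$ is $(\Delta_1/\lambda)$-DP. Adding independent Gaussian noise of standard deviation $\lambda$ to a vector of $\ell_2$-sensitivity $\Delta_2$ is $(\Delta_2/\lambda)$-CDP.
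- **(F3)** Given $M$ scores of sensitivity $\Delta$, the exponential mechanism is $\varepsilon$-DP, and its expected score is within $2\Delta\log M/\varepsilon$ of the maximum.
- **(F4)** If two datasets differ in $N$ records, the KL divergence between the output laws is at most $\varepsilon N$ under $\varepsilon$-DP and at most $\varepsilon^2N^2/2$ under $\varepsilon$-CDP.

### 2.2 Private Algorithms in the Value-Oracle Model

An *instance* over a class $\mathcal F$ is a map $D\mapsto f_D\in\mathcal F$ such that $\|f_D-f_{D'}\|_\infty\le\Delta$ for all neighbors $D,D'$.

**Definition 2 (Oracle Algorithm).** A *$q$-query algorithm for $\mathcal F$* knows the numerical parameters, accesses the instance only through at most $q$ adaptive evaluations of $f_D$, and returns a set $S$ with $|S|\le k$. It is private if it is private on every instance over $\mathcal F$. It is *$(\rho,\mathcal E)$-accurate* if, for every $f\in\mathcal F$,
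$$\mathbb E f(S)\ge\rho\,\mathrm{OPT}-\mathcal E.$$

Queries may have any size, and computation between queries is unrestricted. Running private greedy in blocks interpolates between the two standard algorithms.

**Proposition 1** (Proof in Appendix B). *For every integer $1\le s\le k$, there is an $\varepsilon$-DP, $n^{s+1}$-query algorithm for $\gamma$-weakly submodular utilities with ratio $1-e^{-\gamma}$ and error $2k\lceil k/s\rceil\Delta\log n/\varepsilon$. Under $\varepsilon$-CDP, the factor $\lceil k/s\rceil$ can be replaced by its square root.*

## 3 A New Lower Bound via Interleaved Labels

A packing argument needs many nearby instances on which an algorithm behaves differently. Nearby utilities have nearly the same good solutions, so accuracy alone does not force this. We construct nearby utilities that differ in which good solutions can be *found* with few queries.

Fix a target ratio $\rho\in(0,1]$ and put $\omega=\rho/128$. The parameters are an integer $J\ge1$ and reals $R\ge1/\omega$ and $z,\ell,\tau>0$. Let $p=1/(R+1)$.

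**Labels.** Each element $e$ independently receives a position $t_e\in\{0,\dots,2J\}$ with $\Pr[t_e=t]\propto R^{-t}$. We round the position in both directions:
$$a_e=\lceil t_e/2\rceil,\qquad b_e=\lfloor t_e/2\rfloor.$$
We call $a_e$ the *true label* and $b_e$ the *visible label*. They predict opposite parities:
$$\Pr[t_e\text{ odd}\mid b_e=j]=p\quad(j<J),\qquad \Pr[t_e\text{ even}\mid a_e=j]=p\quad(j\ge1).\tag{1}$$

**Weights.** Let $\kappa=\omega^{-1/J}-1$ and $w_j=\omega(1+\kappa)^j$, so that $w_0=\omega$ and $w_J=1$. The true and visible weights are
$$u_e=w_{a_e},\qquad v_e=\mathbb E[u_e\mid b_e].$$
Both lie in $[w_{b_e},(1+\kappa)w_{b_e}]\cap[\omega,1]$.

**Utilities.** Define a smooth clipping function and a concave cap by
$$\psi(x)=\int_0^x\min\Big\{1,\frac{(z+\ell-|y|)_+}{\ell}\Big\}\,dy,\qquad H(x)=\int_0^x\Big(1-\frac yk\Big)_+dy.$$
Then $\psi(x)=x$ for $|x|\le z$, $|\psi|\le z+\ell$ everywhere, and $H(x)=k/2$ for $x\ge k$. Set
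$$\begin{aligned}
f^0(A)&=\tau H(u(A)),\\
\bar f(A)&=\tau H(v(A)),\\
f^1(A)&=\tau H\big(u(A)-\psi(u(A)-v(A))\big).
\end{aligned}\tag{2}$$
The functions $f^0$ and $\bar f$ are monotone and submodular. The first depends only on the true labels, and the second only on the visible labels. The hard utility $f^1$ is uniformly close to $f^0$, yet it agrees with $\bar f$ on typical queries.

**Lemma 1** (Proof in Appendix C.1). *For every realization of the positions:*

1. *$f^1$ is nonnegative, monotone and $\frac1{1+\kappa}$-weakly DR. It is submodular if $\ell\ge\kappa^2k$.*
2. *$\|f^1-f^0\|_\infty\le\tau(z+\ell)$.*
3. *$f^1(A)=\bar f(A)$ whenever $|u(A)-v(A)|\le z$ or $|A|\ge k/\omega$.*

An algorithm that makes few queries to $f^1$ learns only visible labels. By Eq. (1), the valuable elements it selects mostly have even positions. On $f^0$ it learns only true labels, and the valuable elements it selects mostly have odd positions. The two output laws are therefore $\Omega(k\log R)$ apart in KL divergence, although the two utilities are close.

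**Lemma 2** (Proof in Appendix C.2). *Suppose that $n\ge16kR^{2J}$ and $I:=\rho k\log R/16\ge2$. Suppose also that, for every label vector $b$ and every set $A$ with $|A|<k/\omega$,*
$$\Pr\big[\,|u(A)-v(A)|>z\;\big|\;b\,\big]\le\frac{\omega}{q+1}.\tag{3}$$
*Let $\mathcal F$ be a convex class containing every realization of the functions in Eq. (2). Then every $(\rho,\mathcal E)$-accurate $q$-query algorithm for $\mathcal F$ satisfies*
$$\mathcal E\ge\frac{\rho k\Delta}{16\varepsilon(z+\ell)}\cdot\begin{cases}I&\text{if it is }\varepsilon\text{-DP},\\ \sqrt I&\text{if it is }\varepsilon\text{-CDP}.\end{cases}$$

### 3.1 Query–Error Tradeoffs

Three choices of parameters give our lower bounds. In each statement, $c$ and $C$ are positive constants that depend only on $\gamma$ and $\rho$.

**Theorem 1** (Proof in Appendix C.3). *Fix $\gamma\in(0,1)$ and $\rho\in(0,1]$. Let $k\ge2$, $n\ge k^C$ and $s\ge1$. Every $(\rho,\mathcal E)$-accurate $n^s$-query algorithm for $\gamma$-weakly DR utilities satisfies*
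$$\mathcal E\ge c\,\frac{k^2\Delta\log n}{s\varepsilon}\ \text{ under }\varepsilon\text{-DP},\qquad \mathcal E\ge c\,\frac{k^{3/2}\Delta\sqrt{\log n}}{s\varepsilon}\ \text{ under }\varepsilon\text{-CDP}.$$

**Remark 1.** The bound also applies to the larger class of $\gamma$-weakly submodular utilities. Together with Proposition 1, it shows that the optimal DP error with $n^s$ queries is $\Theta(k^2\Delta\log n/(s\varepsilon))$ for all $2\le s\le k$ and every fixed $\rho\le1-e^{-\gamma}$. Private greedy and the exponential mechanism lie at the two ends of this tradeoff.

**Theorem 2** (Proof in Appendix C.3). *Fix $\gamma\in(0,1)$ and $\rho\in(0,1]$. Let $k\ge C$, $n\ge Ck$ and $q\ge2$. Every $(\rho,\mathcal E)$-accurate $q$-query algorithm for $\gamma$-weakly DR utilities satisfies*
$$\mathcal E\ge c\,\frac{k^{3/2}\Delta}{\varepsilon\sqrt{\log q}}\ \text{ under }\varepsilon\text{-DP},\qquad \mathcal E\ge c\,\frac{k\Delta}{\varepsilon\sqrt{\log q}}\ \text{ under }\varepsilon\text{-CDP}.$$

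**Theorem 3** (Proof in Appendix C.3). *Fix $\rho\in(0,1]$. Let $k\ge C$, $n\ge Ck$ and $2\le q\le\exp(k/\log^2(n/k))$. Every $\varepsilon$-DP, $(\rho,\mathcal E)$-accurate $q$-query algorithm for monotone submodular utilities satisfies*
$$\mathcal E\ge c\,\frac{k\Delta\log^2(n/k)}{\varepsilon}.$$

**Remark 2.** The exponential mechanism over $k$-subsets has error $O(k\Delta\log(en/k)/\varepsilon)$. For decomposable utilities, error $O(k\Delta\log n/\varepsilon)$ is attainable in polynomial time [12]. Taking $n=k^2$ in Theorem 3 shows that neither guarantee extends to efficient oracle algorithms for general submodular utilities.

## 4 Private Hedge via Categorical Priors

We now match Theorem 2 when $n=O(k)$. As in [2, 23], we represent a solution by $k$ independent categorical draws, each of which returns an element or a dummy symbol $\varnothing$. Their union is always feasible, and the gradient of its expected utility is an expected marginal gain.

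Fix $\eta\in(0,1/12]$ and a target value $V>0$, and let $f_V=\min\{f,V\}$. We reserve $r=\lfloor\eta k\rfloor$ *padding draws*. Each is $\varnothing$ with probability $1/2$ and is otherwise uniform on $U$. The remaining $K=k-r$ draws follow priors $\pi_1,\dots,\pi_K$ on $U$, which we learn in order.

Let $\mathcal S_i$ be the union of the padding draws and the first $i$ learned draws. For fixed priors, define
$$\Phi_i=\mathbb E f_V(\mathcal S_i),\qquad g_i(e)=\mathbb E f_V(e\mid\mathcal S_{i-1}).$$
Then $g_i\in[0,V]^U$, and
$$\Phi_i-\Phi_{i-1}=\langle\pi_i,g_i\rangle.\tag{4}$$

A coordinatewise bound gives $g_i$ an $\ell_2$-sensitivity of $2\Delta\sqrt n$. The padding draws reduce this by a factor $\sqrt{\eta k}$, with no submodularity assumption.

**Lemma 3** (Proof in Appendix D.1). *For fixed priors, $g_i$ has $\ell_2$-sensitivity at most $\sigma:=2\Delta\sqrt{n/(\eta k)}$.*

Measuring all $K$ gradients to accuracy $V/k$ would still cost too much privacy. We instead compare each gradient with uniformly random thresholds $\theta\in[0,V]$, using noise *proportional to the threshold*. The scaled outcome is a nearly unbiased estimate of the gradient. Most thresholds are large, so most comparisons cost little privacy. The outcomes are passed to Hedge [9].

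Let
$$m=\Big\lceil\frac{\log n}{\eta^2}\Big\rceil,\qquad L=\log\frac{2k}{\eta},\qquad\theta_0=\frac{\eta V}{k},\qquad\beta_i=\Big(1-\frac\gamma k\Big)^{K-i}.$$

> **Algorithm 1: One run of `PrivHedge`**
>
> **Input:** target $V$ and privacy budget $\varepsilon'$.
>
> 1. Draw $\theta_{ij}\sim\mathrm{Unif}[0,V]$ independently for $i\le K$ and $j\le m$. Call $(i,j)$ *active* if $\theta_{ij}\ge\theta_0$, and set $\lambda_{ij}=\eta\theta_{ij}/L$.
> 2. Compute the privacy cost, summing over active pairs: $\sqrt n\,\sigma\sum\lambda_{ij}^{-1}$ for DP, or $\sigma(\sum\lambda_{ij}^{-2})^{1/2}$ for CDP. If it exceeds $\varepsilon'$, return $\varnothing$.
> 3. Set $W(e)=1$ for all $e$. For $i=1,\dots,K$:
>    - For $j=1,\dots,m$:
>      - Let $p_{ij}=W/\|W\|_1$.
>      - If $(i,j)$ is inactive, set $y_{ij}=0$. Otherwise set $y_{ij}(e)=\mathbf 1[g_i(e)+\lambda_{ij}Z_e\ge\theta_{ij}]$, using fresh independent standard Laplace (DP) or Gaussian (CDP) variables $Z_e$.
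>      - Multiply each $W(e)$ by $\exp(\eta\beta_iy_{ij}(e))$.
>    - Set $\pi_i=\frac1m\sum_jp_{ij}$.
> 4. Return a sample of $\mathcal S_K$.

The full algorithm repeats this run over a short geometric grid of targets and privately selects one result. It estimates each $g_i$ by sampling, which we show is compatible with both DP and CDP.

### 4.1 Approximation and Privacy Guarantees

**Theorem 4** (Proof in Appendix D). *For $\gamma\in(0,1]$ and $\eta\in(0,1/12]$, `PrivHedge` runs in time $\mathrm{poly}(n,1/\eta,1/\varepsilon,\log(2/\gamma))$. On $\gamma$-weakly submodular utilities it is $(1-e^{-\gamma}-12\eta,\mathcal E)$-accurate, where*
$$\mathcal E=\widetilde O\Big(\frac{n\sqrt k\,\Delta}{\varepsilon}\Big)\ \text{ for the }\varepsilon\text{-DP version},\qquad\mathcal E=\widetilde O\Big(\frac{\sqrt{nk}\,\Delta}{\varepsilon}\Big)\ \text{ for the }\varepsilon\text{-CDP version}.$$
*Here $\widetilde O$ hides a polynomial in $1/\eta$ and $\log(n/\gamma)$.*

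**Remark 3.** Fix $\gamma<1$ and $\rho<1-e^{-\gamma}$, and let $n/k$ be a sufficiently large constant. By Theorems 2 and 4, the optimal error with polynomially many queries is $\widetilde\Theta(k^{3/2}\Delta/\varepsilon)$ under DP and $\widetilde\Theta(k\Delta/\varepsilon)$ under CDP. With unlimited queries, error $O(k\Delta/\varepsilon)$ is attainable under both.

## 5 Conclusion

For weakly submodular maximization, privacy and query efficiency together force a polynomially larger error than privacy alone. When the subset is small, private greedy is optimal under pure privacy, and its block version is optimal across query budgets. When the subset has constant density, padded categorical draws save a factor $\sqrt k$, and no further polynomial improvement is possible. At least a logarithmic gap persists for submodular utilities.

# Appendix

## A Related Work

**Private Submodular Maximization.** Gupta et al. [13] introduced private greedy for decomposable utilities and proved the lower bound $\Omega(k\Delta\log(n/k)/\varepsilon)$. Their upper bound was extended to matroids [4] and to pure privacy [12]. Mitrovic et al. [18] treated general utilities of bounded sensitivity, and Proposition 1 is a routine extension of their analysis. Algorithms for streams [3] and knapsacks [22] have error $\widetilde O(k^{3/2}\Delta/\varepsilon)$ for this class under approximate privacy. We know of no earlier privacy lower bound that exploits weak submodularity.

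**Weakly Submodular Maximization.** The submodularity ratio is due to Das and Kempe [5], and Harshaw et al. [15] proved that $1-e^{-\gamma}$ is optimal in the oracle model. Matroid constraints are studied in [10, 20]. We take the relaxation by categorical draws with a dummy symbol, and its marginal-gain gradient, from Zhang et al. [23] and Cai et al. [2]. Replacing greedy choices by a no-regret learner goes back to Streeter and Golovin [19].

**Lower-Bound Techniques.** Hiding structure by flattening a function near balanced sets, and restoring submodularity with a concave term, are ideas from symmetry-gap constructions [8, 21]. Our use of group privacy is a divergence form of the packing method [1, 14]. Georgiev and Hopkins [11] obtained information–computation gaps for private sparse mean estimation under a planted-clique-type assumption. Our bounds are unconditional, but are confined to the oracle model.

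## B Proof of Proposition 1

Write $k=s_1+\dots+s_T$, where $T=\lceil k/s\rceil$ and $1\le s_i\le s$. In round $i$, with current set $S$, run the exponential mechanism with budget $\varepsilon_0$ over tuples $B\in U^{s_i}$, scoring each by $f(S\cup B)$. Add the selected tuple to $S$. This uses at most $Tn^s\le n^{s+1}$ queries.

By weak submodularity, at any set $A$ some element has gain at least $\frac\gamma k(\mathrm{OPT}-f(A))$. Applying this $s_i$ times shows that some tuple satisfies
$$\mathrm{OPT}-f(S\cup B)\le(1-\gamma/k)^{s_i}(\mathrm{OPT}-f(S)).$$
By (F3), round $i$ loses at most a further $2\Delta s_i\log n/\varepsilon_0$ in expectation. The final expected gap is therefore at most $e^{-\gamma}\mathrm{OPT}+2k\Delta\log n/\varepsilon_0$. By (F1), we may take $\varepsilon_0=\varepsilon/T$ for DP and $\varepsilon_0=\varepsilon/\sqrt T$ for CDP. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Lemma 1

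For $x\in[0,1]^U$, put $G(x)=\langle u,x\rangle-\psi(\langle u-v,x\rangle)$, so that $f^1(A)=\tau H(G(\mathbf 1_A))$. We have $G(0)=0$. Since $0\le\psi'\le1$,
$$\partial_eG=(1-\psi')u_e+\psi'v_e\in[w_{b_e},(1+\kappa)w_{b_e}].\tag{5}$$
Hence $G$ is nonnegative and increasing, and $f^1$ is nonnegative and monotone.

The function $H'$ is nonnegative and nonincreasing. For $x\le x'$, Eq. (5) thus gives
$$H'(G(x))\,\partial_eG(x)\ge\frac1{1+\kappa}H'(G(x'))\,\partial_eG(x').$$
Integrating over the $e$-th coordinate proves the weak DR property.

For submodularity, note that $\partial_e(H\circ G)$ is Lipschitz and vanishes where $G\ge k$. Along any line in coordinate direction $e'$, at almost every point with $G<k$, its derivative is
$$-\frac{\partial_eG\,\partial_{e'}G}k-H'(G)\,\psi''\cdot(u_e-v_e)(u_{e'}-v_{e'})\le w_{b_e}w_{b_{e'}}\Big(-\frac1k+\frac{\kappa^2}\ell\Big).$$
The second term on the left is read as zero if $u_{e'}=v_{e'}$. The inequality uses $0\le H'\le1$, $|\psi''|\le1/\ell$ and $|u_e-v_e|\le\kappa w_{b_e}$. The right side is nonpositive when $\ell\ge\kappa^2k$, which proves Part 1.

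Part 2 holds because $H$ is 1-Lipschitz and $|\psi|\le z+\ell$.

For Part 3, $|u(A)-v(A)|\le z$ implies $G(\mathbf 1_A)=v(A)$. If $|A|\ge k/\omega$, then both $G(\mathbf 1_A)$ and $v(A)$ are at least $\omega|A|\ge k$, and both utilities equal $\tau k/2$. ∎

### C.2 Proof of Lemma 2

Take $N=\lceil I/(2\varepsilon)\rceil$ for DP and $N=\lceil\sqrt I/(2\varepsilon)\rceil$ for CDP. Set $\tau=N\Delta/(z+\ell)$. It suffices to prove $\mathcal E>\rho\tau k/8$, so assume that $\mathcal E\le\rho\tau k/8$.

Let $S^0,S^1,\bar S$ be the outputs on $f^0,f^1,\bar f$, using the same random coins. Define
$$\chi_e=\begin{cases}+1&t_e\text{ is even and positive},\\-1&t_e\text{ is odd},\\0&t_e=0.\end{cases}$$
We derive incompatible bounds on $\mathbb E\chi(S^1)$, where the expectation is over the positions and the coins.

**Privacy gives an upper bound.** Fix the positions. For $D\in\{0,1\}^N$, let
$$f_D=f^0+\frac{\|D\|_1}N(f^1-f^0).$$
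This is an instance over $\mathcal F$, by convexity and Lemma 1(2). By (F4), the KL divergence of the law of $S^1$ from that of $S^0$ is at most $\varepsilon N$ under DP and at most $\varepsilon^2N^2/2$ under CDP. Since $\varepsilon\le1$ and $I\ge2$, the relevant bound is strictly less than $I$ in each case. Averaging over the positions gives
$$\mathrm{KL}\big((t,S^1)\,\|\,(t,S^0)\big)<I.$$

Given the true labels, the positions are independent of one another and of $S^0$. If $a_e\ge1$, Eq. (1) gives
$$\mathbb E[R^{\chi_e}\mid a]=pR+\frac{1-p}{R}=1.$$
If $a_e=0$, then $R^{\chi_e}=1$. Therefore $\mathbb ER^{\chi(S^0)}=1$. We apply the inequality $\mathbb E_PX\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^X$ with $X=\chi(S)\log R$ and obtain
$$\mathbb E\chi(S^1)<\frac{I}{\log R}=\frac{\rho k}{16}.\tag{6}$$

**Few queries reveal only the visible labels.** Condition on $b$ and the coins. This fixes the run on $\bar f$, whose queries and output form at most $q+1$ sets. By Lemma 1(3), Eq. (3) and a union bound, $f^1$ agrees with $\bar f$ on all these sets with probability at least $1-\omega$. In that event the two runs coincide. Hence
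$$\Pr\big[S^1=\bar S\text{ and }f^1(S^1)=\bar f(\bar S)\big]\ge1-\omega.\tag{7}$$

**Accuracy gives a lower bound.** The number of elements at position $2J$ is binomial, with mean at least $nR^{-2J}/2\ge8k$. By Chebyshev's inequality, it is at least $k$ with probability at least $1/2$. These elements have $u_e=v_e=1$, so any $k$ of them have $f^1$-value $\tau k/2$. Accuracy then yields
$$\mathbb Ef^1(S^1)\ge\rho\tau k/4-\mathcal E\ge\rho\tau k/8.$$
Using Eq. (7), $f^1\le\tau k/2$ and $H(x)\le x$, we get
$$\mathbb E\,v(\bar S)\ge k(\rho/8-\omega/2).$$

Let $Y$ count the elements of $\bar S$ with $b_e\ge1$. Elements with $b_e=0$ have $v_e\le\omega+p\le2\omega$, and all elements have $v_e\le1$. Thus $\mathbb EY\ge k(\rho/8-5\omega/2)$.

By Eq. (1), $\mathbb E[\chi_e\mid b]\ge\mathbf 1[b_e\ge1]-2p$. This also holds for $b_e=J$, where $\chi_e=1$. Since $\bar S$ is determined by $b$ and the coins,
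$$\mathbb E\chi(\bar S)\ge\mathbb EY-2\omega k\ge k(\rho/8-9\omega/2).$$
Finally, Eq. (7) and $|\chi(S)|\le k$ give
$$\mathbb E\chi(S^1)\ge k(\rho/8-13\omega/2)>\rho k/16,$$
because $\omega=\rho/128$. This contradicts Eq. (6). ∎

### C.3 Proofs of Theorems 1–3

The monotone $\gamma$-weakly DR utilities form a convex class, and so do the monotone submodular utilities. We only need to choose the parameters and verify the conditions of Lemma 2. Given $b$,
$$u(A)-v(A)=\sum_{e\in A:\,b_e<J}\kappa w_{b_e}(\xi_e-p),\tag{8}$$
where the $\xi_e$ are independent Bernoulli$(p)$ variables and all coefficients lie in $[0,\kappa]$.

**Proof of Theorem 1.** Take
$$J=\Big\lceil\frac{\log(1/\omega)}{\log(1/\gamma)}\Big\rceil,\qquad R=n^{1/(4J)}.$$
Then $1+\kappa\le1/\gamma$, so all the utilities are $\gamma$-weakly DR. For large enough $C$, the assumption $n\ge k^C$ gives $R\ge(k/\omega)^2$, $n\ge16kR^{2J}$ and $I\ge2$.

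Put $q=n^s$, $j=\lceil2\log((q+1)/\omega)/\log R\rceil$ and $z=\ell=\kappa j$. If $|A|<k/\omega$, then $|A|p\le R^{-1/2}$. The probability that at least $j$ of the $\xi_e$ equal one is therefore at most
$$(|A|p)^j\le R^{-j/2}\le\frac\omega{q+1}.$$
Otherwise the sum in Eq. (8) lies in $[-\kappa|A|p,\kappa j]\subseteq[-z,z]$. This proves Eq. (3).

We have $z+\ell=O(s)$ and $I=\Omega(k\log n)$, so Lemma 2 gives both bounds. ∎

**Proof of Theorem 2.** Keep the same $J$. Take $R=1/\omega$, $\ell=z$ and
$$z=\kappa\sqrt{\frac k{2\omega}\log\frac{2(q+1)}\omega}.\tag{9}$$
Hoeffding's inequality applied to Eq. (8) gives Eq. (3). The conditions $n\ge16kR^{2J}$ and $I\ge2$ hold for large enough $C$. Now $z+\ell=O(\sqrt{k\log q})$ and $I=\Omega(k)$, and Lemma 2 gives both bounds. ∎

**Proof of Theorem 3.** Take $z$ as in Eq. (9), and let
$$R=\frac1\omega,\qquad J=\Big\lfloor\frac{\log(n/(16k))}{2\log R}\Big\rfloor,\qquad\ell=\kappa^2k.$$
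By Lemma 1, all the utilities are submodular. Eq. (3) holds as before, and $n\ge16kR^{2J}$ by the choice of $J$. For large enough $C$, we also have $I\ge2$, $J\ge1$ and $J=\Omega(\log(n/k))$.

Since $1+J\kappa\le(1+\kappa)^J=1/\omega$, we have $\kappa=O(1/\log(n/k))$. The assumption on $q$ then gives
$$z+\ell=O\Big(\frac{\sqrt{k\log q}}{\log(n/k)}+\frac k{\log^2(n/k)}\Big)=O\Big(\frac k{\log^2(n/k)}\Big).$$
Lemma 2 with $I=\Omega(k)$ completes the proof. ∎

## D Proof of Theorem 4

Sections D.1–D.3 analyze the algorithm with exact gradients. Section D.4 replaces them by polynomially many samples. As usual, running time is counted in real-arithmetic operations.

### D.1 Proof of Lemma 3

Fix neighbors $D,D'$ and let $h=\min\{f_D,V\}-\min\{f_{D'},V\}$, so that $|h|\le\Delta$. For $x\in U\cup\{\varnothing\}$, define $\phi(x)=\mathbb Eh(\mathcal S_{i-1}\cup x)$. The two gradients differ in coordinate $e$ by $\phi(e)-\phi(\varnothing)$.

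Let $d_1,\dots,d_r$ be the padding draws, and let $d_{r+1}$ be one more independent padding draw. The variable $X=h(\mathcal S_{i-1}\cup d_{r+1})$ is symmetric in these $r+1$ draws, so $\mathbb E[X\mid d_j]=\phi(d_j)$. After centering, these are the projections of $X$ onto mutually orthogonal subspaces [16]. Bessel's inequality gives
$$(r+1)\operatorname{Var}\phi(d_1)\le\operatorname{Var}X\le\Delta^2.$$

For independent padding draws $d,d'$, we keep only the outcomes in which exactly one of them is $\varnothing$:
$$\operatorname{Var}\phi(d)=\tfrac12\mathbb E(\phi(d)-\phi(d'))^2\ge\frac1{4n}\sum_{e\in U}(\phi(e)-\phi(\varnothing))^2.$$
The squared sensitivity is thus at most $4n\Delta^2/(r+1)\le\sigma^2$. ∎

### D.2 Analysis of One Run

Define
$$V_0=\frac{\sqrt n\,\sigma kmL^2}{\eta^2\varepsilon'}\ \text{ for DP},\qquad V_0=\frac{\sigma k\sqrt m\,L}{\eta^2\varepsilon'}\ \text{ for CDP}.\tag{10}$$

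**Lemma 4.** *Algorithm 1 is $\varepsilon'$-DP or $\varepsilon'$-CDP, according to the version. If $V_0\le V\le\mathrm{OPT}$, its output satisfies $\mathbb Ef(S)\ge(1-e^{-\gamma}-9\eta)V$.*

**Proof.** *Privacy.* The thresholds, and hence the decision in Step 2, are independent of the data. Condition on them. The priors are functions of the earlier vectors $y_{ij}$. By Lemma 3 and (F2), an active step is $(\sqrt n\sigma/\lambda_{ij})$-DP or $(\sigma/\lambda_{ij})$-CDP. Step 2 and (F1) then give the claim.

*Early termination.* For $\theta\sim\mathrm{Unif}[0,V]$,
$$\mathbb E\big[\theta^{-1}\mathbf 1_{\theta\ge\theta_0}\big]\le\frac LV,\qquad\mathbb E\big[\theta^{-2}\mathbf 1_{\theta\ge\theta_0}\big]\le\frac k{\eta V^2}.$$
The expected DP cost is thus at most $\sqrt n\sigma kmL^2/(\eta V)\le\eta\varepsilon'$. The expected squared CDP cost is at most $\sigma^2k^2mL^2/(\eta^3V^2)\le\eta\varepsilon'^2$. By Markov's inequality, Step 2 stops the run with probability at most $\eta$. This reduces $\mathbb Ef_V(S)$ by at most $\eta V$, so from now on we analyze the run without Step 2.

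*Bias.* Condition on the history before step $(i,j)$, which determines $g_i$ and $p_{ij}$. For both noise laws, $\Pr[|Z_e|>L]\le\eta/k$. Outside this event, the noise is at most $\eta\theta_{ij}$ in magnitude. In that case $y_{ij}(e)=1$ if $\theta_0\le\theta_{ij}\le g_i(e)/(1+\eta)$, and $y_{ij}(e)=0$ if $\theta_{ij}>g_i(e)/(1-\eta)$. Since $g_i(e)\le V$,
$$(1-\eta)g_i(e)-2\theta_0\le V\,\mathbb E[y_{ij}(e)\mid\text{history}]\le\frac{g_i(e)}{1-\eta}+\theta_0.\tag{11}$$

*Regret.* Step $(i,j)$ increases $\log\|W\|_1$ by at most $(e^\eta-1)\beta_i\langle p_{ij},y_{ij}\rangle$. Comparing $\|W\|_1$ with a single coordinate and using $\eta\le e^\eta-1\le\eta/(1-\eta)$, we get, for every $o\in U$,
$$\sum_{i,j}\beta_i\langle p_{ij},y_{ij}\rangle\ge(1-\eta)\sum_{i,j}\beta_iy_{ij}(o)-\frac{\log n}\eta.$$
Average this over an optimal set $O$ of size $k$, multiply by $V/m$, and take expectations. By Eq. (11), $K\theta_0\le\eta V$ and the choice of $m$,
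$$\mathbb E\sum_i\beta_i\langle\pi_i,g_i\rangle\ge(1-\eta)^3\,\mathbb E\sum_i\frac{\beta_i}k\sum_{o\in O}g_i(o)-4\eta V.\tag{12}$$

*Approximation.* For every set $A$,
$$\sum_{o\in O}f_V(o\mid A)\ge\gamma(V-f_V(A)).\tag{13}$$
Indeed, if $f(A\cup\{o\})\ge V$ for some $o\in O$, that term alone equals $V-f_V(A)$. Otherwise no marginal in the sum is truncated, and Eq. (13) follows from weak submodularity and $f(A\cup O)\ge V$.

Put $\delta_i=V-\Phi_i\in[0,V]$. By Eq. (13), $\sum_{o\in O}g_i(o)\ge\gamma\delta_{i-1}$. Also $\sum_i\beta_i\gamma/k\le1$. Substituting these facts and Eq. (4) into Eq. (12) gives
$$\mathbb E\sum_{i=1}^K\beta_i\Big(\big(1-\tfrac\gamma k\big)\delta_{i-1}-\delta_i\Big)\ge-7\eta V.$$
The sum telescopes to $(1-\gamma/k)^K\delta_0-\delta_K$. Since $K\ge(1-\eta)k$, it follows that $\mathbb E\delta_K\le(e^{-\gamma}+8\eta)V$. Adding the loss from early termination proves the lemma. ∎

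### D.3 Choosing the Target

Let $\Gamma=1+\lceil\log_{1+\eta}(3k/\gamma)\rceil$ and $\varepsilon'=\varepsilon/(2\Gamma+4)$. The value $\mu=\max_ef(\{e\})$ has sensitivity $\Delta$, and weak submodularity gives $\mu\le\mathrm{OPT}\le k\mu/\gamma$. The full algorithm proceeds as follows.

1. Release $\tilde\mu=\mu+\mathrm{Lap}(\Delta/\varepsilon')$. With $\zeta=(\Delta/\varepsilon')\log(1/\eta)$, set $V_1=\max\{V_0,\tilde\mu-\zeta\}$.
2. Run Algorithm 1 with budget $\varepsilon'$ for each target $V_1(1+\eta)^j$, $0\le j<\Gamma$.
3. Select one of the resulting sets by the exponential mechanism with score $f$ and budget $\varepsilon'$.

By (F1), this algorithm is $(\varepsilon/2)$-DP or $(\varepsilon/2)$-CDP.

If $\mathrm{OPT}<V_0$, any output has additive error at most $V_0$. Suppose that $\mathrm{OPT}\ge V_0$. With probability $1-\eta$, we have $|\tilde\mu-\mu|\le\zeta$. Eq. (10) gives $\zeta\le V_0$, so in this event
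$$V_1\le\mathrm{OPT}\le\frac k\gamma(V_1+2\zeta)\le\frac{3k}\gamma V_1.$$
Some target therefore lies in $[\mathrm{OPT}/(1+\eta),\mathrm{OPT}]$, and it is at least $V_0$. Lemma 4 and (F3) show that, in all cases,
$$\mathbb Ef(S)\ge(1-e^{-\gamma}-11\eta)\mathrm{OPT}-V_0-\frac{2\Delta\log\Gamma}{\varepsilon'}.\tag{14}$$
By Eq. (10), the additive term is $\widetilde O(n\sqrt k\Delta/\varepsilon)$ for DP and $\widetilde O(\sqrt{nk}\Delta/\varepsilon)$ for CDP.

### D.4 Implementation by Sampling

In each active step, replace $g_i$ by the average $\hat g\in[0,V]^U$ of the marginal-gain vectors at $M$ fresh samples of $\mathcal S_{i-1}$. Discard the samples after computing $y_{ij}$. We show that this changes *every* output probability by only a small factor.

Fix the history and the threshold. Let $P(y\mid g)$ be the probability of the bit vector $y$ when the gradient is $g\in[0,V]^U$. It is a product of $n$ terms $F(\pm(g(e)-\theta_{ij})/\lambda_{ij})$, where $F$ is the noise distribution function. All arguments lie in $[-\Lambda,\Lambda]$, where $\Lambda=Lk/\eta^2\ge V/\lambda_{ij}$.

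For both noise laws, $0\le(\log F)'(x)\le|x|+1$. Hence $\log P(y\mid g)$ is $B$-Lipschitz in $g/V$ with respect to $\ell_\infty$, where $B=n\Lambda(\Lambda+1)$.

Let $X=\|\hat g-g_i\|_\infty/V$. Hoeffding's lemma gives $\mathbb Ee^{\sqrt MX}\le2ne^{1/8}\le3n$. If $\sqrt M\ge B$, Jensen's inequality yields
$$\mathbb Ee^{BX}\le(3n)^{B/\sqrt M},\qquad\mathbb Ee^{-BX}\ge(3n)^{-B/\sqrt M}.$$
Thus, for every $y$,
$$\Big|\log\frac{\mathbb EP(y\mid\hat g)}{P(y\mid g_i)}\Big|\le\frac{B\log(3n)}{\sqrt M}.$$

Put $\nu=\min\{\eta,\varepsilon^2/12\}$ and $M=\lceil(\Gamma kmB\log(3n)/\nu)^2\rceil$, which is polynomial in the stated parameters. There are at most $\Gamma km$ active steps. On every dataset, each output probability is therefore within a factor $e^{\pm\nu}$ of its value under exact gradients. Three conclusions follow.

- The Laplace version is $(\varepsilon/2+2\nu)$-DP, and hence $\varepsilon$-DP.
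- For the Gaussian version and $\alpha\ge2$, the divergence $\mathrm D_\alpha$ increases by at most $\frac{2\alpha-1}{\alpha-1}\nu\le3\nu$. For $1<\alpha<2$ we use $\mathrm D_\alpha\le\mathrm D_2$. Thus $\mathrm D_\alpha\le\max\{\alpha,2\}\varepsilon^2/8+3\nu\le\alpha\varepsilon^2/2$ for all $\alpha>1$, which is $\varepsilon$-CDP.
- Since $f\ge0$, the expected utility is at least $e^{-\nu}\ge1-\eta$ times its value under exact gradients. With Eq. (14), this gives the ratio $1-e^{-\gamma}-12\eta$.

This proves Theorem 4. ∎

## E Limitations

The lower bounds concern algorithms that access the data only through the value oracle of $f_D$. They do not cover methods that inspect records or evaluate the utility on other datasets.

Three quantitative questions remain unresolved here. First, our bounds do not match for every intermediate ratio $n/k$. Second, we prove no superlinear lower bound under $(\varepsilon,\delta)$-DP with inverse-polynomial $\delta$. Third, Theorem 3 separates efficient algorithms from the exponential mechanism for submodular utilities, but it does not determine their optimal error.
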